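# Full robustness to outliers and the Stein effect in Bayesian hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A heavy-tailed hierarchical prior lets the Bayes estimator of $n$ normal means set aside the outlying means and keep shrinking the others. We ask when this is compatible with Stein's guarantee that the quadratic risk never exceeds $n$. The observations have unit variance, and one exchangeable model is used for every $n$. Suppose first that the centre has a flat prior and that the second-stage laws share a super heavy tail, subject to a domination condition. We prove that the risk is at most $n+4\lambda$ for all large $n$ if and only if the means contain an additive normal component whose variance $A$ has the independent prior $e^{-\lambda A}dA$. Minimaxity thus forces a mixture of translates of Stein's harmonic prior. For Desgagné's location-scale densities, the maximal risk exceeds $n$ by an amount that tends to infinity. With a known centre, we study scale models built from normal mixtures with smooth L-exponential tails of order $\gamma$. Minimaxity in large dimensions is impossible if $\gamma=0$, whereas for each $0<\gamma<1$ suitable models are fully robust and minimax for all $n\ge3$. Finally, an additive model with known centre gives an admissible minimax estimator that rejects any number of outliers, at any rates, provided that three observations remain.

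**Key words:** Admissibility, Conflicting information, Exchangeability, Heavy-tailed modeling, L-exponentially varying functions, Minimax estimation, Outlier, Superharmonic prior.

## 1 Introduction

A Bayesian model with heavy enough tails discards conflicting information by itself. The idea goes back to De Finetti (1961) and was made precise for a location parameter by Dawid (1973) and O'Hagan (1979). For an unknown location and scale, Desgagné (n.d.) proposed densities $f$ such that $xf(x)$ is L-exponentially varying with index $\gamma<1$. He stated, with a partial proof, that outliers are then completely rejected. Desgagné (2015) gave a full proof for $\gamma=0$ and outliers diverging at comparable rates. Later work has concentrated on that case; see Gagnon, Desgagné and Bédard (2020) and Hamura, Irie and Sugasawa (2020, 2022).

One of the motivations of this theory is the estimation of exchangeable normal means. The estimator of James and Stein (1961) improves on the observations for every value of the means, but one outlying mean removes the whole gain. Efron and Morris (1972), Stein (1981) and Dey and Berger (1983) dealt with atypical coordinates by truncation, and George (1986a, 1986b) by averaging minimax rules. The Bayesian remedy, developed by O'Hagan (1988) and Angers and Berger (1991), is a heavy-tailed distribution for the means. However, the published minimaxity theorems that we know concern normal second stages, or spherically symmetric priors and their mixtures. Examples are Strawderman (1971), Berger and Robert (1990), Fourdrinier, Strawderman and Wells (1998), Maruyama and Matsuda (2024) and Bhagwat, Strawderman and George (2026). They do not say which fully robust models keep Stein's guarantee.

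We answer this question for a class of super heavy-tailed models with unknown centre and arbitrary, possibly infinite-dimensional, hyperparameters. We obtain the exact limit of the maximal risk in excess of $n$, and with it a description of the models that are minimax in all large dimensions. That mixtures of Stein's prior are minimax is classical; the converse is the new part. We also show that, for smooth normal mixtures with a known centre, the range $0<\gamma<1$ permits minimaxity while the usual choice $\gamma=0$ does not.

Section 2 describes the tails that we use, and Section 3 the hierarchical model. The theorems are stated in Section 4 and proved in Section 5. Section 6 gives explicit densities for every $\gamma$. No earlier robustness theorem is used in the proofs.

## 2 Super heavy-tailed densities

We write $\langle x\rangle=1+|x|$. The $N(0,tI)$ density, in any dimension, is $\varphi_t$, and $\varphi=\varphi_1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

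**Definition 1.** *A function $h$ on $\mathbb R$ is super heavy-tailed if it is even, continuous and positive, and $xh(x)$ is slowly varying at $\infty$.*

By Proposition 4 of Desgagné (n.d.), this covers the even, continuous, positive densities with $xf(x)\in L_{\gamma,\delta,\alpha}(\infty)$ and $\gamma<1$. These are the densities such that, for $x>1$,
$$xf(x)=e^{-\delta(\log x)^\gamma}(\log x)^{-\alpha}S(x),$$
where $S(x^a)\sim S(x)$ as $x\to\infty$ for all $a>0$.

**Proposition 1.** *Let $h$ be super heavy-tailed and let $a,\kappa>0$. With constants depending on $h$, $a$ and $\kappa$,*

i) *$h(x)/h(y)\to1/a$ if $|y|\to\infty$ and $|x/y|\to a$,*

ii) *$h(x)\le Ch(y)$ whenever $|x|\ge a|y|$,*

iii) $c\langle x\rangle^{-1-\kappa}\le h(x)\le C\langle x\rangle^{-1+\kappa}$,

iv) *$\sigma^{-1}h(x/\sigma)\le C\sigma^\kappa h(x)$ for $\sigma\ge1$.*

*Proof.* Point i) is the uniform convergence theorem. The other points follow from Potter's bound
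$$\frac{\langle x\rangle h(x)}{\langle y\rangle h(y)}\le C\max\left(\frac{\langle x\rangle}{\langle y\rangle},\frac{\langle y\rangle}{\langle x\rangle}\right)^{\kappa},\qquad x,y\in\mathbb R,$$
in which we may take $\kappa<1$. See Bingham, Goldie and Teugels (1987, Theorems 1.2.1 and 1.5.6). □

For one theorem we need a smooth version of the L-exponential classes.

**Definition 2.** *Let $0\le\gamma<1$. We write $f\in\mathcal F_\gamma$ if $f$ is the density of $\sqrt V Z$, where $Z$ is standard normal and $V\ge1$ is independent of $Z$, and if*
$$\chi(z):=-1-\frac{zf'(z)}{f(z)}\asymp(\log z)^{\gamma-1}\quad\text{as }z\to\infty .$$

**Proposition 2.** *If $f\in\mathcal F_\gamma$, then $f$ is super heavy-tailed, $zf(z)$ is bounded, and for all $z$,*
$$\langle z\rangle^j|f^{(j)}(z)|\le Cf(z)\quad(j=1,2),\qquad c\min(z^2,1)\le1+\chi(z)\le z^2. \tag{1}$$

*Proof.* The derivative of $\log(zf(z))$ with respect to $\log z$ is $-\chi(z)$, which is eventually negative and tends to 0. This gives the first two claims.

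Now differentiate $f(z)=E[V^{-1/2}\varphi(zV^{-1/2})]$. Since $V\ge1$ and $\langle u\rangle^j|\varphi^{(j)}(u)|\le C\varphi(u/2)$, we get $\langle z\rangle^j|f^{(j)}(z)|\le Cf(z/2)\le Cf(z)$. Finally,
$$(1+\chi(z))/z^2=E[V^{-3/2}\varphi(zV^{-1/2})]/f(z)$$
is continuous with values in $(0,1]$, and $\chi(z)>0$ for large $z$. □

## 3 Context

i) Given $\theta=(\theta_1,\dots,\theta_n)$, the observations $X_i\sim N(\theta_i,1)$ are independent.

ii) Given $\mu$ and $\eta$, the variables $\theta_i-\mu$ are independent with law $G_\eta$.

iii) The hyperparameter $\eta$ lies in an arbitrary measurable space and has a nonzero $\sigma$-finite prior $\Lambda$.

iv) Either the centre is *unknown*, $\mu$ has the Lebesgue prior and we set $\nu=1$; or the centre is *known*, $\mu=0$ and we set $\nu=0$.

Neither $G_\eta$ nor $\Lambda$ depends on $n$. With $f_\eta=G_\eta*\varphi$, the marginal density is
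$$m_n(x)=\iint\prod_{i=1}^nf_\eta(x_i-\mu)\,d\mu\,\Lambda(d\eta),$$
where integration in $\mu$ means evaluation at 0 if the centre is known.

We assume throughout that there are a super heavy-tailed function $h$, a measurable function $s=s(\eta)\ge1$ and a number $q\ge0$ such that

(A1) $f_\eta(x)\sim h(x)$ as $|x|\to\infty$, for every $\eta$;

(A2) $f_\eta(x)\le C/s$ and, for every $\kappa>0$, $f_\eta(x)\le C_\kappa s^\kappa h(x)$, for all $x$ and $\eta$;

(A3) $\int s^{-q}\,d\Lambda<\infty$.

Condition (A1) says that a remote observation carries no information about $\eta$. Condition (A2) is a domination condition, in which $s$ measures the spread of $f_\eta$. Three examples will be used.

**Model I (location-scale prior).** Here $\eta=\tau>0$ and $G_\tau$ has density $\tau^{-1}f(u/\tau)$. The density $f$ is super heavy-tailed and $xf(x)$ is eventually non-increasing. Take $h=f$ and $s=\max(1,\tau)$.

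**Model II (location-scale marginal).** Let $f$ be a super heavy-tailed density of the form $\sqrt VZ$ with $V\ge1$. Here $\eta=\sigma\ge1$ and $G_\sigma$ is the law of $\sqrt{\sigma^2V-1}\,Z$, a parametrization adapted from Strawderman (1971). Then $X_i\mid\mu,\sigma$ has density exactly $\sigma^{-1}f((x-\mu)/\sigma)$. Take $h=f$ and $s=\sigma$.

**Model III (additive).** Let $H$ put mass $1-\varepsilon$ at 0 and have density $\varepsilon g$ elsewhere, where $0<\varepsilon\le1$ and $g$ is a super heavy-tailed density. Here $\eta=A\ge0$ and $G_A=H*N(0,A)$. Take $h=\varepsilon g$ and $s=\sqrt{1+A}$.

**Proposition 3.** *The three models satisfy (A1) and (A2). In Models I and II, (A3) holds for some $q$ as soon as the posterior is proper for one sample.*

*Proof.* The bound $f_\eta\le C/s$ is clear, and the rest of (A1) and (A2) for Model II is Proposition 1.

In Models I and III, write $f_\eta=F*\varphi_{r^2}$, with $(F,r)=(G_\tau,1)$ and $(F,r)=(H,s)$ respectively. Away from 0, $F$ has a density $F'$ with $F'(u)\sim h(u)$. There is an $x_0$, free of $\eta$, such that $F'(u)\le C_\kappa s^\kappa h(u)$ for $|u|\ge x_0$. In Model I this follows from Proposition 1 iv) if $\tau\ge1$, and from the monotonicity of $xf(x)$ if $\tau<1$. Moreover,
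$$0\le f_\eta(x)-\int_{|v|<|x|/2}F'(x-v)\varphi_{r^2}(v)\,dv\le\varphi_{r^2}(x/2)\le C_\kappa r^\kappa\langle x\rangle^{-1-\kappa}.$$
Proposition 1 and dominated convergence give (A1), and (A2) for $|x|\ge2x_0$. For $|x|<2x_0$, use $f_\eta\le\varphi(0)$.

In Models I and II, $f_\eta\ge c/s$ on any bounded interval. Hence $m_n(x)\ge c(x)\int s^{-n}d\Lambda$, which proves the last claim. □

From now on $n>q+\nu$. Then $m_n\le C\int s^{\nu-n}d\Lambda<\infty$, and the posterior mean of $\theta$ is
$$\hat\theta_n(x)=x+\nabla\log m_n(x).$$
Its risk and its maximal excess risk are
$$R_n(\theta)=E_\theta\|\hat\theta_n(X)-\theta\|^2,\qquad e_n=\sup_{\theta\in\mathbb R^n}R_n(\theta)-n.$$
The minimax risk is $n$, so $e_n\ge0$, with equality exactly when $\hat\theta_n$ is minimax.

Let $\mathcal P$ be the set of probability laws on $\mathbb R$, with the weak topology. Let $\Gamma$ be the measure on $\mathcal P$ obtained as the image of the prior of $(\mu,\eta)$ under $(\mu,\eta)\mapsto G_\eta(\cdot-\mu)$. Finally, put $T_tG=G*N(0,t)$, and let $T_t\Gamma$ be the image of $\Gamma$ under $T_t$.

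## 4 Resolution of conflicts and minimaxity

We first record that all these models are fully robust. The non-outliers are $x\in\mathbb R^k$ and the outliers are $y\in\mathbb R^l$. We put $\omega=\min_j|y_j|$ and impose no relation between the rates of the $y_j$.

**Proposition 4.** *Assume (A1)–(A3) and $k>q+\nu$. If the centre is unknown, assume also $l<k$. Then, for fixed $x$ and as $\omega\to\infty$,*

a) $m_{k+l}(x,y)\sim m_k(x)\prod_{j=1}^lh(y_j)$,

b) *the posterior of $(\mu,\eta,\theta_1,\dots,\theta_k)$ converges in total variation to its posterior given $x$ alone,*

c) $\hat\theta_{k+l}(x,y)-(\hat\theta_k(x),y)\to0$.

*Moreover, $e_n$ is non-decreasing for $n>q+\nu$.*

Result c) says that the outliers are left unshrunk, while the other coordinates are shrunk as if the outliers were absent. The main theorem determines the cost of this behavior in risk.

**Theorem 1.** *Assume (A1)–(A3), with unknown centre. For each $\lambda\ge0$, the following statements are equivalent:*

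a) *$R_n(\theta)\le n+4\lambda$ for all $n>q+1$ and all $\theta\in\mathbb R^n$,*

b) *$\Delta m_n\le2\lambda m_n$ on $\mathbb R^n$ for all $n>q+1$,*

c) *there is a $\sigma$-finite measure $\Gamma^0$ on $\mathcal P$ such that*
$$\Gamma=\int_0^\infty e^{-\lambda A}\,T_A\Gamma^0\,dA. \tag{2}$$

*Consequently, $\lim_n e_n=4\lambda^*$, where $\lambda^*$ is the smallest $\lambda\ge0$ for which* c) *holds, and $\lambda^*=\infty$ if there is none.*

Since $e_n$ is monotone, it is enough to require a) for infinitely many $n$. Statement c) says that the model can be written as
$$\theta_i=\xi_i+\sqrt A\,Z_i,$$
where the $\xi_i$ follow some exchangeable model, the $Z_i$ are independent standard normal variables, and $A$ has the independent prior $e^{-\lambda A}dA$.

For $\lambda=0$, integrating out $A$ gives the kernel $\|\theta-\xi\|^{2-n}$, up to a constant. Thus a model in this class is minimax in all large dimensions only if its prior is a mixture of translates of Stein's harmonic prior. There is no such restriction without robustness. With a normal second stage, the proper hyperpriors of Strawderman (1971) and the half-Cauchy hyperprior (Maruyama and Matsuda, 2024) are minimax in all large dimensions.

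**Corollary 1.** *In Models I and II with unknown centre, $e_n\to\infty$ for every density $f$ allowed there and every hyperprior satisfying (A3).*

With a known centre, the answer for a scale model depends on the index $\gamma$.

**Theorem 2.** *Consider Model II with known centre.*

a) *If $f\in\mathcal F_0$, then for every hyperprior satisfying (A3), $\hat\theta_n$ fails to be minimax for all sufficiently large $n$.*

b) *Let $0<\gamma<1$, $f_1\in\mathcal F_\gamma$ and $2<b<3$. Take $\Lambda(d\sigma)=\sigma^{b-1}d\sigma$ on $[1,\infty)$ and $f=(1-\varepsilon)\varphi+\varepsilon f_1$. There is an $\varepsilon_0>0$, depending only on $f_1$ and $b$, such that for $0<\varepsilon<\varepsilon_0$,*
$$R_n(\theta)<n\quad\text{for all }n\ge3\text{ and all }\theta\in\mathbb R^n.$$
*Proposition 4 applies to this model for all $k\ge3$ and all $l$.*

The simplest model allowed by Theorem 1 also achieves admissibility. An estimator is called equivariant if adding a constant to all the observations adds it to all the estimates.

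**Theorem 3.** *Consider Model III with $\Lambda(dA)=dA$, and let $n\ge3+\nu$. Then*

a) *$R_n(\theta)<n$ for all $\theta$,*

b) *$\hat\theta_n$ is admissible if the centre is known, and admissible among equivariant estimators if it is unknown,*

c) *for $k\ge3+\nu$, and $l<k$ if the centre is unknown, Proposition 4 applies, and for each $\theta\in\mathbb R^k$,*
$$R_{k+l}(\theta,y)\to R_k(\theta)+l\quad\text{as }\min_j|y_j|\to\infty.$$

By result c), the whole gain $k-R_k(\theta)$ on the non-outlying means survives. With a known centre the number of outliers is unrestricted. Three is also the smallest number of means for which a uniform gain is possible.

## 5 Proofs

### 5.1 Preliminary lemmas

Call $m$ a *marginal* on $\mathbb R^n$ if it is bounded and equals $\pi*\varphi$ for a nonzero measure $\pi$. Let $e(m)$ be the maximal risk of $x+\nabla\log m(x)$ minus $n$, and put
$$Q_m=2\,\frac{\Delta m}{m}-\frac{\|\nabla m\|^2}{m^2}.$$

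**Lemma 1.** *Let $m$ be a marginal on $\mathbb R^n$.*

i) *All derivatives of $m$ are bounded, $\|\nabla m/m\|^2\le\Delta m/m+n$, and the risk of $x+\nabla\log m(x)$ is $n+E_\theta Q_m(X)$.*

ii) *If $c_jm(\cdot+a_j)$ converges pointwise to a marginal $M$, with $c_j>0$, then $\nabla\log m(\cdot+a_j)\to\nabla\log M$ and $e(M)\le e(m)$.*

*Proof.* We have $m=(\pi*\varphi_{1/2})*\varphi_{1/2}$ and $\pi*\varphi_{1/2}\le2^{n/2}m$, so the derivatives are bounded. The inequality in i) follows from
$$\nabla m/m=E[\theta-x\mid x],\qquad \Delta m/m=E[\|\theta-x\|^2\mid x]-n.$$
The risk formula is that of Stein (1981). It holds if $\|\nabla m/m\|^2$ and the $\partial_i^2m/m$ have finite expectations. This is the case because, by Jensen's inequality and $m(x)\ge ce^{-\|x\|^2}$,
$$\exp\left(\tfrac14E[\|\theta-x\|^2\mid x]\right)\le2^{n/2}(m*\varphi)(x)/m(x)\le Ce^{\|x\|^2}.$$

For ii), the functions $\log(c_jm(x+a_j))+\|x\|^2/2$ are convex. Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients (Rockafellar, 1970, Theorem 25.7). Translations and constant factors do not change $e(m)$, so Fatou's lemma applied to the loss gives $e(M)\le e(m)$. □

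The next lemma combines the uniqueness argument in de Finetti's theorem with an elementary form of the Riesz decomposition. It holds for a known or an unknown centre.

**Lemma 2.** *Let $\lambda\ge0$. Suppose that*
$$E_\theta\Delta m_k(X)\le2\lambda E_\theta m_k(X)\quad\text{for all }k>q+\nu\text{ and all }\theta\in\mathbb R^k. \tag{3}$$
*Then $T_t\Gamma\le e^{\lambda t}\Gamma$ for all $t\ge0$, and $\Gamma$ has the form (2).*

*Proof.* Firstly, let $u_k=m_k*\varphi$. Condition (3) reads $\Delta u_k\le2\lambda u_k$. The heat equation gives $\partial_t(u_k*\varphi_t)\le\lambda\,u_k*\varphi_t$, hence
$$u_k*\varphi_t\le e^{\lambda t}u_k.$$
Define measures on $\mathbb R^{\mathbb N}$ by
$$P_t=\int(T_{2+t}G)^{\otimes\mathbb N}\,\Gamma(dG).$$
Under $P_t$ the first $k$ coordinates have density $u_k*\varphi_t$. Therefore $P_t\le e^{\lambda t}P_0$ on all cylinder sets.

Fix an integer $k_0>q+\nu$. Both measures are finite on $\{\max_{i\le k_0}|x_i|\le r\}$, so the monotone class theorem extends the inequality to the Borel subsets of this set. Letting $r\to\infty$ extends it to all Borel sets.

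Map each sequence to the weak limit of its empirical distributions, or to a fixed law if there is no limit. This map is Borel and equals $G$ almost surely under $G^{\otimes\mathbb N}$. Taking images gives $T_{2+t}\Gamma\le e^{\lambda t}T_2\Gamma$.

The map $T_2$ is continuous, and characteristic functions show that it is injective. A Borel injection between standard Borel spaces sends Borel sets to Borel sets (Kechris, 1995, Corollary 15.2). We may thus evaluate the last inequality on $T_2B$ for any Borel set $B$, which gives $T_t\Gamma\le e^{\lambda t}\Gamma$.

Secondly, we introduce coordinates in which $T_t$ is a shift. If $T_{t_j}F_j$ converges weakly, then $(t_j)$ is bounded, because the densities are at most $(2\pi t_j)^{-1/2}$. It follows that $(F_j)$ is tight. Hence each $T_t\mathcal P$ is closed, and
$$a(G)=\max\{t\ge0:G\in T_t\mathcal P\}$$
is well defined, finite and Borel. Let $\mathcal P_0=\{G:a(G)=0\}$. The map $(F,a)\mapsto T_aF$ is a continuous bijection from $\mathcal P_0\times[0,\infty)$ onto $\mathcal P$, hence a Borel isomorphism. In these coordinates $T_t$ adds $t$ to $a$.

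The function $\Phi(G)=[(G*\varphi)(0)]^{k_0}$ is positive, continuous and $\Gamma$-integrable. Disintegrating the finite measure $\Phi\Gamma$, we can write
$$\Gamma(dF,da)=\rho(dF)\,e^{-\lambda a}K_F(da),$$
where $\rho$ is finite and each $K_F$ is locally finite on $[0,\infty)$. Extend $K_F$ by zero to the negative half-line.

For $\rho$-almost every $F$, the inequality $T_t\Gamma\le e^{\lambda t}\Gamma$ gives $K_F(I-t)\le K_F(I)$ for all rational $t>0$ and all bounded intervals $I$ with rational endpoints. The distribution function of $K_F$ is then convex on the rationals, and by right continuity on $\mathbb R$. Its right derivative is non-decreasing and vanishes for $a<0$. So it equals $K_F^0([0,a])$ for a measure $K_F^0$ that depends measurably on $F$.

The measure $\Gamma^0(dF,da)=\rho(dF)e^{-\lambda a}K_F^0(da)$ now satisfies (2). It is $\sigma$-finite, since it integrates the positive function $G\mapsto\int_0^\infty e^{-\lambda A}\Phi(T_AG)\,dA$. □

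**Lemma 3.** *In Models I and II, there is no constant $C$ such that $T_1\Gamma\le C\Gamma$.*

*Proof.* The nonzero measure $\Gamma$ is carried by the $\sigma$-compact set $\mathcal G$ of the laws $G_\eta(\cdot-\mu)$. If $T_1\Gamma\le C\Gamma$, then some $G\in\mathcal G$ has $T_1G\in\mathcal G$. In both models, the characteristic function $\phi$ of $f$ then satisfies
$$|\phi(\tau'u)|=|\phi(\tau u)|e^{-u^2/2},\qquad u\in\mathbb R,$$
for two scales $\tau,\tau'>0$, necessarily different.

Put $v=1/(\tau'^2-\tau^2)$ and $\psi(u)=|\phi(u)|e^{vu^2/2}$. Then $\psi(\tau'u)=\psi(\tau u)$ for all $u$, and continuity at 0 forces $\psi\equiv1$. Since $\phi$ is real and continuous, $\phi(u)=e^{-vu^2/2}$. Thus $f$ is normal, which contradicts Definition 1. □

### 5.2 Proof of Proposition 4

Let $r=\prod_{j=1}^lf_\eta(y_j-\mu)/h(y_j)$, so that
$$\frac{m_{k+l}(x,y)}{\prod_jh(y_j)}=\iint r\prod_{i=1}^kf_\eta(x_i-\mu)\,d\mu\,\Lambda(d\eta). \tag{4}$$
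For fixed $(\mu,\eta)$, $r\to1$ by (A1) and Proposition 1 i). On the set where $|\mu-y_j|\ge|y_j|/2$ for all $j$, (A2) gives $r\le Cs^{l\kappa}$. For small $\kappa$,
$$\iint s^{l\kappa}\prod_{i=1}^kf_\eta(x_i-\mu)\,d\mu\,\Lambda(d\eta)\le C\int s^{l\kappa+\nu-k}\,d\Lambda<\infty. \tag{5}$$
The contribution of this set to (4) therefore tends to $m_k(x)$. This proves a) when the centre is known.

When it is unknown, it remains to consider, for each $j$, the set $|\mu-y_j|<Y/2$, where $Y=|y_j|$. There $Y/2<|\mu|<3Y/2$. Put $B=\max(s,Y)$. For large $\omega$, (A2) and Proposition 1 give the following bounds.

i) Each non-outlier satisfies $f_\eta(x_i-\mu)\le CB^{-1+2\kappa}$.

ii) Each outlier with $|y_i|\ge3Y$ contributes a factor at most $Cs^\kappa$ to $r$.

iii) Each of the other $l'$ outliers, where $1\le l'\le l$, satisfies $1/h(y_i)\le CY^{1+\kappa}$. The integral in $\mu$ of the product of their densities is at most $Cs^{1-l'}$.

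The integral in $\mu$ over this set is thus at most
$$Cs^{1-l'}Y^{l'}B^{-k+(2k+l)\kappa}\le Cs^{-q}B^{\max(q+1,\,l)-k+(2k+l)\kappa}.$$
For small $\kappa$ the last exponent is negative. Since $B\ge\omega$, (A3) shows that the contribution to (4) tends to 0. This proves a).

The posterior in b) has density $r/E[r\mid x]$ with respect to the reduced posterior. This density tends to 1 by a), and Scheffé's lemma gives b).

Applying a) to $y+v$ shows that $m_{k+l}(x,y+v)/\prod_jh(y_j)$ converges to the marginal $M(x,v)=m_k(x)$. Lemma 1 ii) gives c). Since $e(M)=e_k$, the case $l=1$ also gives $e_k\le e_{k+1}$. □

### 5.3 Proofs of Theorem 1 and Corollary 1

If c) holds, then $T_t\Gamma\le e^{\lambda t}\Gamma$, so $m_n*\varphi_t\le e^{\lambda t}m_n$. Differentiating at $t=0$ gives b). If b) holds, then $Q_{m_n}\le4\lambda$, and Lemma 1 gives a).

Now assume a). We create a conflict between many groups of the same size. Fix $k>q+1$, $J\ge2$ and $x^1,\dots,x^J\in\mathbb R^k$, and let $\mathbf 1$ be the vector of ones. We claim that, as $\omega\to\infty$,
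$$\frac{m_{Jk}(x^1+\omega\mathbf 1,\dots,x^J+J\omega\mathbf 1)}{h(\omega)^{(J-1)k}}\to\sum_{j=1}^J\frac{m_k(x^j)}{[(j-1)!\,(J-j)!]^k}. \tag{6}$$

Divide the range of $\mu$ into $J$ intervals according to the nearest point $j\omega$, and write $\mu=j\omega+u$ on the $j$th one. For large $\omega$, every observation of a group $i\ne j$ is at distance at least $\omega/4$ from $\mu$. Its density divided by $h(\omega)$ is then at most $Cs^\kappa$, and tends to $1/|i-j|$ for fixed $(u,\eta)$. The bound (5), with $l=(J-1)k$, justifies dominated convergence and proves (6).

Let $w_j$ be proportional to $\binom{J-1}{j-1}^k$, with $\sum_jw_j=1$. The limit in (6) is proportional to the marginal
$$M(x^1,\dots,x^J)=\sum_jw_jm_k(x^j),$$
and $e(M)\le4\lambda$ by Lemma 1 ii). We have
$$Q_M=\frac{2\sum_jw_j\Delta m_k(x^j)}{M}-\frac{\sum_jw_j^2\|\nabla m_k(x^j)\|^2}{M^2}. \tag{7}$$
The numbers $p_j=w_jm_k(x^j)/M$ sum to 1. Using $p_j^2\le p_j$ and Lemma 1 i),
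$$Q_M\ge\sum_jp_j\left(\frac{\Delta m_k(x^j)}{m_k(x^j)}-k\right)\ge-2k.$$

Now give all the groups the same mean, that is, let $X^1,X^2,\dots$ be independent $N(\theta,I_k)$ vectors, and let $J\to\infty$. At any fixed distance from the centre, the ratio of a binomial coefficient to the central one tends to 1. Hence $\sum_jw_j^2\le\max_jw_j\to0$. Since $m_k$ and its derivatives are bounded, Chebyshev's inequality and (7) give
$$Q_M(X^1,\dots,X^J)\to\frac{2E_\theta\Delta m_k(X)}{E_\theta m_k(X)}\quad\text{in probability}.$$
As $Q_M\ge-2k$ and $EQ_M\le4\lambda$, Fatou's lemma shows that this limit is at most $4\lambda$. This is (3), and Lemma 2 gives c).

The formula for $\lim e_n$ follows from the equivalence and the monotonicity of $e_n$. In Models I and II, Lemma 3 excludes (2) for every $\lambda$, which proves Corollary 1. □

### 5.4 Proof of result a) of Theorem 2

Suppose that the result is false. By Proposition 4, $\hat\theta_n$ is then minimax for all $n>q$.

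If $\Lambda$ is finite, we may take $q=0$, and $\hat\theta_1$ is minimax. In dimension one, $X$ is the only minimax estimator, so $m_1$ is constant. This is impossible because $m_1$ is integrable.

Hence $\Lambda$ is infinite. By (A3) it is finite on bounded sets, so $\Lambda([\omega,2\omega])\ge1/\omega$ along a sequence $\omega\to\infty$. All limits below are taken along this sequence. Put $L=\log\omega$, and fix $k>q$ and $\theta\in\mathbb R^k$. We shall add just enough outliers near $\omega$ to move most of the posterior mass to large scales.

Write $f_\sigma(x)=\sigma^{-1}f(x/\sigma)$ and
$$r(\sigma)=\frac{f_\sigma(\omega)}{f(\omega)}=\frac{(\omega/\sigma)f(\omega/\sigma)}{\omega f(\omega)}=\exp\int_{\omega/\sigma}^{\omega}\chi(z)\frac{dz}{z}.$$
Since $\chi(z)\asymp1/\log z$, we have $L^{-C}\le\omega f(\omega)\le L^{-c}$. For large $\omega$, it follows that $r(\sigma)\le L^C$ for all $\sigma$, and
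$$1\le r(\sigma)\le\sigma^{C/L}\ \text{ on }[1,\sqrt\omega],\qquad r(\sigma)\ge L^c\ \text{ on }[\omega,2\omega]. \tag{8}$$
Define
$$K_l=f(0)^k\int_{\sigma>\sqrt\omega}\sigma^{-k}r(\sigma)^l\,\Lambda(d\sigma).$$
Then $K_0\to0$, $K_{l+1}\le L^CK_l$ and $K_l\ge c\,\omega^{-k-1}L^{cl}$. Let $l$ be the first integer with $K_l\ge L$, and put $K=K_l$. We obtain
$$l=O(L/\log L),\qquad L\le K\le L^{C+1}. \tag{9}$$

Take $n=k+l$ and $Q=Q_{m_n}$, and let the data $(X,Y)$ have mean $(\theta,\omega\mathbf 1)$. Let $\mathcal E$ be the event that every coordinate is within $L$ of its mean. By (1), $|Q|\le Cn$ everywhere. Since $\Pr(\mathcal E^c)\le2ne^{-L^2/2}$, we have $KE[|Q|1_{\mathcal E^c}]\to0$.

Again by (1), $|f_\sigma^{(j)}(y)|\le C|y|^{-j}f_\sigma(y)$ for $j=1,2$. This has two consequences on $\mathcal E$. The terms of $Q$ involving derivatives in $y$ sum to $O(l/\omega^2)=o(1/K)$. Also, uniformly in $\sigma$,
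$$\prod_{j=1}^l\frac{f_\sigma(y_j)}{f(\omega)}=r(\sigma)^le^{O(lL/\omega)}=r(\sigma)^l(1+o(1)).$$

To treat the derivatives in $x$, write $m_n(x,y)/f(\omega)^l=M_1+M_2$, splitting the integral into $\sigma\le\sqrt\omega$ and $\sigma>\sqrt\omega$. The estimates that follow are uniform on $\mathcal E$.

The product $\prod_if_\sigma(x_i)$ and its first two derivatives are $O(\sigma^{-k})$, uniformly in $x$. By (8) and (9), $r(\sigma)^l$ tends to 1 for fixed $\sigma$, and is eventually at most $\sigma^{k-q}$ on $[1,\sqrt\omega]$. By (A3) and dominated convergence, $M_1-m_k$ and its first two derivatives in $x$ tend to 0.

In $M_2$ we have $x_i/\sigma\to0$, so $M_2=K(1+o(1))$. By (1), its first two derivatives in $x$ are $O(K/\sqrt\omega)=o(1)$.

Thus $M_1+M_2=K(1+o(1))$, its gradient in $x$ is bounded, and its Laplacian in $x$ is $\Delta m_k+o(1)$. It follows that $KQ=2\Delta m_k(X)+o(1)$ on $\mathcal E$. By minimaxity,
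$$0\ge KEQ\to2E_\theta\Delta m_k(X).$$
So (3) holds with $\lambda=0$. Lemma 2 gives $T_1\Gamma\le\Gamma$, which contradicts Lemma 3. □

### 5.5 Proof of result b) of Theorem 2

The density $f$ is of the type required in Model II, and (A3) holds for $b<q<3$. So Proposition 4 applies for $k\ge3$. We prove that $Q_{m_n}<0$ everywhere. In this proof, the constants and the meaning of "small $\varepsilon$" depend only on $f_1$ and $b$.

Firstly, we collect some bounds on $f$. Let $\chi$ and $\chi_1$ correspond to $f$ and $f_1$ as in Definition 2. For $z\ge0$, put
$$\zeta=\log(1/\varepsilon),\quad\beta=2\sqrt\varepsilon\,\zeta^2,\quad w(z)=(1+\log^+z)^{\gamma-1},\quad D=(1-\sqrt\varepsilon)\chi-f''/f.$$
With $\rho=(1-\varepsilon)\varphi/f$ and $D_1=(1-\sqrt\varepsilon)\chi_1-f_1''/f_1$, we have
$$\chi=\rho\,(z^2-1)+(1-\rho)\chi_1,\qquad D=\sqrt\varepsilon\,\rho\,(1-z^2)+(1-\rho)D_1.$$
By (1), $|D_1|\le C$, and $D_1\ge cw$ beyond a fixed point $z_*\ge1$. On $[0,z_*]$ we have $1-\rho\le C\varepsilon$. For $z>\zeta$ we have $\rho(z)\le Cz^2e^{z-z^2/2}\le z^{-4}$. Therefore, for small $\varepsilon$,
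$$D\ge0\ \text{ on }[0,\tfrac12],\qquad D\ge-\beta\ \text{ on }(\tfrac12,\zeta],\qquad D\ge cw\ \text{ on }(\zeta,\infty). \tag{10}$$
Using (1) for $f_1$, and $w\ge1/\zeta$ on $[0,\zeta]$, we also get, for all $z\ge0$,
$$c\min(z^2,1)\le1+\chi(z)\le z^2,\qquad\chi(z)\le C\zeta^3w(z). \tag{11}$$

Secondly, we bound the Laplacian. Fix $n\ge3$ and $x\in\mathbb R^n$. Write $m=m_n$ and $z_i(t)=|x_i|e^{-t}$. The posterior density of $t=\log\sigma\ge0$ is
$$p(t)=e^{(b-n)t}\prod_if(z_i(t))/m(x).$$
Differentiation gives $(\log p)'=b+\sum_i\chi(z_i)$ and
$$-\frac{x_i\partial_im}{m}=\int_0^\infty(1+\chi(z_i))\,p\,dt,\qquad\frac{\Delta m}{m}=\int_0^\infty e^{-2t}\sum_i\frac{f''}{f}(z_i)\,p\,dt. \tag{12}$$
Integrating the derivative of $e^{-2t}p(t)$ gives
$$\int_0^\infty e^{-2t}\Big(b-2+\sum_i\chi(z_i)\Big)p\,dt=-p(0)<0.$$
Consequently,
$$\frac{\Delta m}{m}<-\int_0^\infty e^{-2t}\Big((1-\sqrt\varepsilon)(b-2)+\sum_iD(z_i)\Big)p\,dt.$$
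Define
$$N(t)=\#\{i:\tfrac12<z_i(t)\le\zeta\},\qquad W(t)=\sum_{i:\,z_i(t)>\zeta}w(z_i(t)).$$
By (10), the last bracket is at least $c_0(1+W(t))-\beta N(t)$, for a constant $c_0>0$. Call $t\ge0$ *bad* if this quantity is negative. Let $I$ be the set of indices counted in $N(t)$ for at least one bad $t$. An index counted in $N(t)$ has $x_i\ne0$ and $e^{-2t}\le\zeta^2/x_i^2$. Hence
$$\frac{\Delta m}{m}<\beta\zeta^2\sum_{i\in I}x_i^{-2}. \tag{13}$$

Thirdly, we show that the posterior decays quickly after a bad point $t$. Put $t_1=t+\log(2\zeta)$, and take $u\in[t_1,t_1+1]$ and $v\ge0$. If $z_i(t)\le\zeta$, then $\chi(z_i)\le-3/4$ on $[u,\infty)$ by (11).

For the other indices we use the inequality
$$\int_0^{v'}(a-y)^{\gamma-1}dy=\frac{a^\gamma-(a-v')^\gamma}{\gamma}\le\frac{v'a^{\gamma-1}}{\gamma},\qquad0\le v'\le a.$$
This is the step that requires $\gamma>0$. Apply it with $a=1+\log^+z_i(u)$ and $v'=\min(v,a-1)$. By (11), and since $\chi\le0$ on $[0,1]$,
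$$\int_u^{u+v}\chi(z_i(t'))\,dt'\le C\zeta^3v\,w(z_i(u))\le C\zeta^4v\,w(z_i(t)).$$
The last inequality uses $w(z_i(u))\le(1+u-t)w(z_i(t))$ and $1+u-t\le\zeta$. Summing over $i$,
$$\log\frac{p(u+v)}{p(u)}\le v\left(b-\tfrac34N(t)+C\zeta^4W(t)\right).$$
Since $t$ is bad, $N(t)>c_0(1+W(t))/\beta$. Also $\beta\zeta^4\to0$ as $\varepsilon\to0$. So the right side is at most $-v$ for small $\varepsilon$. Taking $v=1,2,\dots$ and integrating in $u$ gives
$$\int_{t_1+1}^\infty p\le\frac1{e-1}\int_{t_1}^{t_1+1}p,\qquad\text{hence}\qquad\int_0^{t_1+1}p\ge\frac12.$$

Finally, let $i\in I$, and choose a bad $t$ at which $i$ is counted. On $[0,t_1+1]$ we have $z_i\ge1/(4e\zeta)$. Then (11) and (12) give $|\partial_im/m|\ge c\zeta^{-2}/|x_i|$. Combining this with (13),
$$Q_m<(2\beta\zeta^2-c\zeta^{-4})\sum_{i\in I}x_i^{-2}\le0$$
for small $\varepsilon$, uniformly in $n$ and $x$. Lemma 1 completes the proof. □

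### 5.6 Proof of Theorem 3

We use the following criterion of Brown (1971); see also Berger and Strawderman (1996). Let $m$ be a marginal on $\mathbb R^n$, and let $\bar m(r)$ be its average over the sphere $\|x\|=r$. If $\nabla\log m$ is bounded and $\int_1^\infty[r^{n-1}\bar m(r)]^{-1}dr=\infty$, then $x+\nabla\log m(x)$ is admissible.

Suppose first that the centre is known. Then $m_n=H^{\otimes n}*S_n$, where
$$S_n=\int_0^\infty\varphi_{1+A}\,dA=c_n\|\cdot\|^{2-n}*\varphi.$$
The heat equation gives $\Delta S_n=-2\varphi$. Hence $\Delta m_n<0$, which proves a).

Direct integration gives $S_n(x)\asymp(1+\|x\|)^{2-n}$ and $\|\nabla S_n(x)\|\le C(1+\|x\|)^{1-n}$. Thus $\|\nabla S_n\|\le CS_n$, and $\nabla\log m_n$ is bounded. By Newton's theorem, the average of $\|x-\xi\|^{2-n}$ over $\|x\|=r$ is $\max(r,\|\xi\|)^{2-n}$. Since $H^{\otimes n}*\varphi$ is a probability density, $\bar m_n(r)\le c_nr^{2-n}$, and Brown's criterion gives b).

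Suppose now that the centre is unknown, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Integrating out $\mu$ shows that $m_n(x)$ is proportional to $(\tilde H*S_{n-1})(Px)$, where the probability measure $\tilde H$ is the image of $H^{\otimes n}$ under $P$. Thus $\hat\theta_n(x)=\bar x\mathbf 1+\tilde\theta(Px)$. By the preceding argument in dimension $n-1\ge3$, the estimator $\tilde\theta$ of $P\theta$ is admissible and has risk below $n-1$, and $\nabla\log m_n$ is bounded. This gives a).

Every equivariant estimator has the form $\bar x\mathbf 1+\psi(Px)$. Since $\bar X$ and $PX$ are independent, its risk is at least $1+E_\theta\|P\psi(PX)-P\theta\|^2$. If it dominated $\hat\theta_n$, then $P\psi$ would dominate $\tilde\theta$. This gives b).

In both cases (A3) holds for every $q>2$, so Proposition 4 applies for $k\ge3+\nu$. Its result c), the boundedness of $\nabla\log m_{k+l}$ and dominated convergence give the limit of the risk. □

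## 6 Family of log-GEP scale mixtures

We now show that Theorem 2 applies to explicit densities for every $0\le\gamma<1$. Let $\log\sqrt V$ have density
$$g(t)\propto e^{-\delta(1+t)^\gamma}(1+t)^{-\alpha},\qquad t\ge0,$$
where either $0<\gamma<1$, $\delta>0$ and $\alpha\in\mathbb R$, or $\gamma=\delta=0$ and $\alpha>1$. In the terminology of Desgagné (n.d.), $\sqrt V$ follows the upper half of a log-GEP distribution.

**Proposition 5.** *The density $f$ of $\sqrt VZ$ belongs to $\mathcal F_\gamma$, and $xf(x)\in L_{\gamma,\delta,\alpha}(\infty)$.*

*Proof.* Put $\ell(t)=e^tf(e^t)$ and $\psi(u)=e^u\varphi(e^u)$. Then $\int\psi=1/2$, $\psi(u)\le Ce^{-|u|}$, and
$$\ell(t)=\int_{-\infty}^tg(t-u)\psi(u)\,du,\qquad\ell'(t)=g(0)\psi(t)+\int_{-\infty}^tg'(t-u)\psi(u)\,du.$$
As $t\to\infty$,
$$-g'(t)/g(t)=\delta\gamma(1+t)^{\gamma-1}+\alpha/(1+t)\asymp t^{\gamma-1}.$$
So the ratios $g(t-u)/g(t)$ and $g'(t-u)/g'(t)$ tend to 1. For large $t$ and $u\le t$, they are bounded in absolute value by $Ce^{|u|/2}$. Dominated convergence gives $\ell\sim g/2$ and $\ell'\sim g'/2$. The first relation identifies the L-exponential index, and together they give $\chi(e^t)=-\ell'(t)/\ell(t)\asymp t^{\gamma-1}$. □

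Mixing $f$ with the standard normal density, as in result b) of Theorem 2, does not change the index. With a known centre, every index $(\gamma,\delta,\alpha)$ with $0<\gamma<1$ is therefore realized by a fully robust scale model that is minimax for all $n\ge3$.

## 7 Conclusion

Under (A1)–(A3), with a flat prior on the centre, the limiting excess risk of a fully robust hierarchical model is determined by its additive normal component. The super heavy-tailed location-scale Models I and II have no representation of the required form, and their excess risk is unbounded. The additive Model III with a flat prior on the variance is minimax, and with a known centre it is also admissible. For scale models in the classes $\mathcal F_\gamma$ with a known centre, minimaxity in all large dimensions can be achieved exactly when $\gamma>0$.

These results assume a known sampling variance and a hyperprior that does not depend on $n$. The negative results do not give the first dimension at which minimaxity fails, and we have not computed the constant $\varepsilon_0$ of Theorem 2.

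## 8 References

ANGERS, J.-F. and BERGER, J.O. (1991) Robust hierarchical Bayes estimation of exchangeable means, *The Canadian Journal of Statistics*, **19**, 39-56.

BERGER, J.O. and ROBERT, C. (1990) Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface, *The Annals of Statistics*, **18**, 617-651.

BERGER, J.O. and STRAWDERMAN, W.E. (1996) Choice of hierarchical priors: admissibility in estimation of normal means, *The Annals of Statistics*, **24**, 931-951.

BHAGWAT, P., STRAWDERMAN, W.E. and GEORGE, E.I. (2026) Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717.

BINGHAM, N.H., GOLDIE, C.M. and TEUGELS, J.L. (1987) *Regular Variation*, Cambridge: Cambridge University Press.

BROWN, L.D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *The Annals of Mathematical Statistics*, **42**, 855-903.

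DAWID, A.P. (1973) Posterior expectations for large observations, *Biometrika*, **60**, 664-667.

DE FINETTI, B. (1961) The Bayesian approach to the rejection of outliers, *Proceedings of the Fourth Berkeley Symposium*, **1**, 199-210.

DESGAGNÉ, A. (n.d.) Full robustness to outliers in a Bayesian location-scale model, manuscript, Université du Québec à Montréal.

DESGAGNÉ, A. (2015) Robustness to outliers in location-scale parameter model using log-regularly varying distributions, *The Annals of Statistics*, **43**, 1568-1595.

DEY, D.K. and BERGER, J.O. (1983) On truncation of shrinkage estimators in simultaneous estimation of normal means, *Journal of the American Statistical Association*, **78**, 865-869.

EFRON, B. and MORRIS, C. (1972) Limiting the risk of Bayes and empirical Bayes estimators, Part II: the empirical Bayes case, *Journal of the American Statistical Association*, **67**, 130-139.

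FOURDRINIER, D., STRAWDERMAN, W.E. and WELLS, M.T. (1998) On the construction of Bayes minimax estimators, *The Annals of Statistics*, **26**, 660-671.

GAGNON, P., DESGAGNÉ, A. and BÉDARD, M. (2020) A new Bayesian approach to robustness against outliers in linear regression, *Bayesian Analysis*, **15**, 389-414.

GEORGE, E.I. (1986a) Minimax multiple shrinkage estimation, *The Annals of Statistics*, **14**, 188-205.

GEORGE, E.I. (1986b) Combining minimax shrinkage estimators, *Journal of the American Statistical Association*, **81**, 437-445.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2020) Shrinkage with robustness: log-adjusted priors for sparse signals, arXiv:2001.08465.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2022) Log-regularly varying scale mixture of normals for robust regression, *Computational Statistics & Data Analysis*, **173**, 107517.

JAMES, W. and STEIN, C. (1961) Estimation with quadratic loss, *Proceedings of the Fourth Berkeley Symposium*, **1**, 361-379.

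KECHRIS, A.S. (1995) *Classical Descriptive Set Theory*, New York: Springer.

MARUYAMA, Y. and MATSUDA, T. (2024) Minimaxity under the half-Cauchy prior, arXiv:2406.08892.

O'HAGAN, A. (1979) On outlier rejection phenomena in Bayes inference, *Journal of the Royal Statistical Society*, Ser. B, **41**, 358-367.

O'HAGAN, A. (1988) Modelling with heavy tails, *Bayesian Statistics 3*, Oxford: Clarendon Press, pp. 345-359.

ROCKAFELLAR, R.T. (1970) *Convex Analysis*, Princeton: Princeton University Press.

STEIN, C. (1981) Estimation of the mean of a multivariate normal distribution, *The Annals of Statistics*, **9**, 1135-1151.

STRAWDERMAN, W.E. (1971) Proper Bayes minimax estimators of the multivariate normal mean, *The Annals of Mathematical Statistics*, **42**, 385-388.
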